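# A Short Proof of Non-asymptotic Convergence for Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning (Hasselt, 2010) counters the overestimation of Q-learning by running two coupled estimators. For a constant learning rate, Zhao, Xiong and Liang (2021) proved that accuracy $\epsilon$ is reached in $\tilde O\big(\frac{\ln D}{(1-\gamma)^7\epsilon^2}\big)$ synchronous iterations, or in $\tilde O\big(\frac{L}{(1-\gamma)^7\epsilon^2}\big)$ steps of one trajectory. Here $D$ is the number of state-action pairs, $\gamma$ is the discount factor, and $L$ is the covering time. Their argument unrolls two nested recursions, separately for each sampling model. This paper derives both of their theorems, with no loss even in the logarithmic factors, from a single one-step inequality for a high power of the error. Summing this inequality over the state-action pairs proves the synchronous theorem. Summing it with weights given by expected hitting times proves the asynchronous theorem. The proof is self-contained, and the only tail bound it uses is Markov's inequality.

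## 1 Introduction

Double Q-learning was introduced by Hasselt (2010) to reduce the upward bias caused by maximizing over noisy value estimates. It stores two Q-tables. At every iteration a fair coin decides which table is updated. That table picks a greedy action, and the other table supplies the value of the action.

This coupling complicates the convergence theory, because the error of one table does not obey a closed recursion. Xiong et al. (2020) obtained the first finite-time bounds, for polynomial learning rates. Zhao et al. (2021) obtained much sharper bounds for constant learning rates. They first control the difference between the tables and then feed it into the recursion for the learning error. Each of the two recursions needs an auxiliary noise process and a concentration argument. The asynchronous case also needs concentration of visit counts, and a frame-by-frame analysis imported from Li et al. (2020). This suggests the following question:

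*Can the constant learning rate guarantees for double Q-learning be proved, under both sampling models and at full strength, by analyzing a single iteration?*

We show that they can.

Table 1: Ingredients of the two proofs.

| Task | Zhao et al. (2021) | This work |
|---|---|---|
| Coupling of the tables | Two nested recursions, solved in turn | One weighted maximum |
| Sampling noise and random switching | Auxiliary noise processes, martingale surrogates, conditioning on the coins | One scalar moment inequality |
| High probability | Azuma-Hoeffding; a cited conversion from expectation (synchronous); a union bound over time (asynchronous) | Markov's inequality at the final time |
| Markovian sampling | An augmented chain and three lemmas of Li et al. (2020) | Hitting times as weights |
| Auxiliary statements | 7 propositions and 8 lemmas | 1 proposition and 3 lemmas |

### 1.1 Our contributions

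We give new proofs of Theorems 1 and 2 and Corollaries 1 and 2 of Zhao et al. (2021), and keep their numbering. The rates are theirs. Our contribution is the argument.

For synchronous sampling, we raise the errors to a power of order $\frac{\ln(D/\delta)}{1-\gamma}$, where $\delta$ is the failure probability. At this power the contraction factor becomes of order $\delta/D$, so the interaction between different state-action pairs is negligible. A one-line induction then shows that the normalized sum of these powers has expectation at most $\delta$ at every time.

For asynchronous sampling, we weight the term of each pair by a constant plus the expected time until the pair is next visited. While a pair waits, its weight falls by one per step on average. When it is visited, the one-step inequality pays for resetting the weight. We never count visits. The mixing-time and covering-time results follow from the same bound.

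### 1.2 Related work

We discuss the results closest to ours and the sources of the ideas we use.

**Theory on double Q-learning:** To our knowledge, the proof of Zhao et al. (2021) is the only previous proof of the theorems considered here. The two conditional mean estimates behind our Lemma 1 come from Hasselt (2010), Xiong et al. (2020) and Zhao et al. (2021), and we reprove them. Merging such estimates through a weighted maximum norm is a classical device (see Bertsekas and Tsitsiklis, 1996). Weng et al. (2020) study the asymptotic mean-square error. Na and Lee (2024) use comparison systems to bound the expected error of a modified algorithm under i.i.d. sampling.

**Contractive stochastic approximation:** Subtracting an averaged noise process is the usual route to sup-norm bounds (Wainwright, 2019). Chandak (2026) gives an elementary general version, based on Azuma-Hoeffding and a union bound over time. Our proof is closer to the Lyapunov method of Chen et al. (2020, 2021, 2025), surveyed by Chen and Maguluri (2026). From it we take the idea of replacing the sup-norm by a smooth function built on a high $\ell_p$ norm. The scalar inequality (6) is a form of the two-point inequality of Bonami (1970). High moments have also been used to obtain tail bounds for linear stochastic approximation (Durmus et al., 2021).

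**Markovian sampling and hitting times:** Correcting for Markovian noise through a Poisson equation is standard (Benveniste et al., 1990), and Liu et al. (2026) apply such a correction to a smoothed Lyapunov function. Our weights are a correction of this kind, using the nonnegative solution given by hitting times. Hitting times appear in the analysis of Markovian gradient methods by Even (2023). Closest to our asynchronous bound is Peng (2026), who proves sharp hitting-time bounds for vanilla Q-learning with Bellman envelopes and a reverse-time particle. That argument uses monotonicity of the update, which fails for double Q-learning. The Markov chain facts in Lemma 3 are classical (see Levin and Peres, 2017), and we include their proofs.

## 2 Preliminaries on Double Q-learning

Consider a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, discount factor $\gamma\in(0,1)$, and random rewards in $[0,1]$. Let $D=|\mathcal S||\mathcal A|$. We write $i,j$ for state-action pairs, $\|\cdot\|$ for the sup-norm, and $x_+=\max\{x,0\}$. A *sample at $i$* consists of a reward $R$ and a next state $s'$ drawn from the model at $i$. The optimal Q-function is the solution of
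$$Q^*(i)=\mathbb E\big[R+\gamma\max_a Q^*(s',a)\big].\tag{1}$$

**Double Q-learning:** Fix a learning rate $\alpha\in(0,1)$. At time $t\ge1$ the algorithm tosses a fair coin $\beta_t\in\{0,1\}$, independent of the past and of the current samples. To update a pair $i$, it takes a fresh sample $(R,s')$ at $i$ and sets
$$\begin{aligned}
Q^A_{t+1}(i)&=Q^A_t(i)+\alpha\beta_t\big(R+\gamma Q^B_t(s',a^*)-Q^A_t(i)\big),\\
Q^B_{t+1}(i)&=Q^B_t(i)+\alpha(1-\beta_t)\big(R+\gamma Q^A_t(s',b^*)-Q^B_t(i)\big),
\end{aligned}\tag{2}$$
where $a^*$ maximizes $Q^A_t(s',\cdot)$ and $b^*$ maximizes $Q^B_t(s',\cdot)$.

The *synchronous* algorithm updates every pair at every time. The *asynchronous* algorithm follows a trajectory $X_t=(s_t,a_t)$ of a stationary behavior policy from an arbitrary start. It updates only the pair $X_t$, with $s'=s_{t+1}$. We write $\mathbb E_t$ for expectation given the history before the coin and samples of time $t$. This history includes $X_t$.

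Throughout, let
$$V=\frac1{1-\gamma},\qquad \eta=\frac\alpha2,\qquad \tilde\gamma=\frac{1+\gamma}2=1-\frac1{2V},\qquad h=1-\frac{1-\gamma}2\alpha .$$
As in Zhao et al. (2021), the tables start from a common fixed value $Q_1^A=Q_1^B$ of norm at most $V$. Since $1+\gamma V=V$, the updates (2) keep both norms at most $V$. Also $\|Q^*\|\le V$.

## 3 Synchronous Double Q-learning

We first describe the effect of one update, in a form valid for both sampling models. We then state the synchronous theorem and prove it.

### 3.1 Characterization of the Error Dynamics

Let $r_t=Q^A_t-Q^*$ and $\nu_t=Q^B_t-Q^A_t$, so that $\|r_t\|\le2V$ and $\nu_1=0$. Define the deterministic offset
$$u_t=\begin{cases}h^{t-1}\|r_1\|,&\text{synchronous case},\\ 0,&\text{asynchronous case}.\end{cases}$$
To each pair $i$ we attach four coordinates,
$$\big(x^1_t(i),\dots,x^4_t(i)\big)=\big(r_t(i)-u_t,\ \ -r_t(i)-u_t,\ \ 2V\nu_t(i),\ \ -2V\nu_t(i)\big).$$
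Their maximum over all pairs is
$$M_t=\max\{\|r_t\|-u_t,\ 2V\|\nu_t\|\}\ge0.$$
The weight $2V$ is chosen so that all four coordinates satisfy the same inequality.

**Lemma 1.** *If $i$ is updated at time $t$, then for $k=1,\dots,4$,*
$$|x^k_{t+1}(i)-x^k_t(i)|\le d:=4\alpha V^2,\qquad \mathbb E_t\,x^k_{t+1}(i)\le(1-\eta)x^k_t(i)+\eta\tilde\gamma M_t .$$

The proof is a direct computation, given in Appendix A. We use no other property of the update (2).

### 3.2 Finite-time Analysis

**Theorem 1** (Zhao et al., 2021)**.** *Let $\alpha,\gamma,\delta\in(0,1)$ and $c=125$. For every $t\ge1$, synchronous double Q-learning satisfies, with probability at least $1-\delta$,*
$$\|r_{t+1}\|\le h^t\|r_1\|+\frac{c}{(1-\gamma)^3}\sqrt{\alpha\ln\frac{2D}\delta}.\tag{3}$$

Making each term at most $\epsilon/2$ gives the time complexity.

**Corollary 1.** *Let $\epsilon\in(0,V]$ and $\alpha=\frac{\epsilon^2(1-\gamma)^6}{4c^2\ln(2D/\delta)}$. Then $\|r_{T+1}\|\le\epsilon$ with probability at least $1-\delta$ whenever*
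$$T\ge\frac{8c^2\ln(2D/\delta)}{(1-\gamma)^7\epsilon^2}\,\ln\frac4{\epsilon(1-\gamma)} .$$

*Proof.* The second term of (3) equals $\epsilon/2$. The first is at most $2Ve^{-\alpha T/(2V)}\le\epsilon/2$. $\square$

**Comparison with existing results:** Inequality (3) is inequality (8) of Zhao et al. (2021), with the same $h$ and an explicit $c$. The probability refers to each fixed $t$, as in their proof, which bounds $\mathbb E\|r_{t+1}\|$ at a fixed time. Replacing $\delta$ by $\delta/(t(t+1))$ gives a bound valid at all times simultaneously.

Without some such change, the simultaneous statement is false. Take one state, one action and Bernoulli$(1/2)$ rewards, so that $Q^*=V/2$. Almost surely there are arbitrarily long runs with reward $1$ and alternating coins. During such a run, $\max\{V-Q^A_t,V-Q^B_t\}$ shrinks by a factor $1-\alpha(1-\gamma)$ every two steps. Hence $\limsup_t\|r_t\|\ge V/2$ almost surely, however small $\alpha$ is.

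### 3.3 Proof of Theorem 1

The proof has three steps. The first two apply to both sampling models.

**Step I: Choosing the potential.** For a parameter $\ell\ge2$, put
$$q=\lceil4V\ell\rceil\le5V\ell,\qquad B=72V^3\sqrt{\alpha\ell},$$
and define
$$Z_t(i)=\sum_{k=1}^4\left(\frac{x^k_t(i)_+}{B}\right)^{2q},\qquad \Psi_t=\sum_iZ_t(i).\tag{4}$$
Note that $(M_t/B)^{2q}\le\Psi_t$.

**Step II: Bounding the effect of one update.**

**Lemma 2.** *If $i$ is updated at time $t$, then*
$$\mathbb E_tZ_{t+1}(i)\le e^{-\eta\ell}Z_t(i)+4\eta e^{-\ell}(\Psi_t+1).\tag{5}$$

*Proof.* We begin with a scalar inequality. If $\mathbb E\xi=0$ and $|\xi|\le\sigma$, then for every real $y$,
$$\mathbb E(y+\xi)^{2q}\le\frac{(y+\sigma)^{2q}+(y-\sigma)^{2q}}2=\sum_{n=0}^q\binom{2q}{2n}y^{2q-2n}\sigma^{2n}\le(y^2+2q\sigma^2)^q.\tag{6}$$
The first inequality bounds a convex function on $[-\sigma,\sigma]$ by its chord. The last uses $\binom{2q}{2n}=\binom qn\prod_{l=1}^n\frac{2q-2l+1}{2l-1}\le\binom qn(2q)^n$.

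Now fix $k$, and write $x=x^k_t(i)$ and $x'=x^k_{t+1}(i)$. Set
$$y=(1-\eta)x_++\eta\tilde\gamma M_t,\qquad \xi=x'-\mathbb E_tx'.$$
Lemma 1 gives $x'\le y+\xi$ and $|\xi|\le2d$. Let $N=\max\{M_t,B\}$, $\rho=1-\frac1{4V}$ and $\theta=1-\eta+\eta\rho=1-\frac\eta{4V}$. By (6),
$$\begin{aligned}
\mathbb E_t(x'_+)^{2q}&\le(y^2+8qd^2)^q\\
&\overset{(i)}\le\Big((1-\eta)x_+^2+\eta\tilde\gamma^2M_t^2+\frac{\eta B^2}{4V}\Big)^q\\
&\overset{(ii)}\le\big((1-\eta)x_+^2+\eta\rho\cdot\rho N^2\big)^q\\
&\overset{(iii)}\le\theta^{q-1}\big((1-\eta)x_+^{2q}+\eta\rho\,(\rho N^2)^q\big)\\
&\overset{(iv)}\le e^{-\eta\ell}x_+^{2q}+\eta e^{-\ell}N^{2q}.
\end{aligned}$$
The steps are justified as follows.

- (i) uses convexity of the square and $8qd^2\le640\alpha^2\ell V^5\le648\alpha^2\ell V^5=\frac{\eta B^2}{4V}$.
- (ii) uses $\rho^2-\tilde\gamma^2=\frac{\rho+\tilde\gamma}{4V}\ge\frac1{4V}$.
- (iii) is Jensen's inequality with weights $(1-\eta)/\theta$ and $\eta\rho/\theta$.
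- (iv) uses $1-\eta\le\theta\le1$, together with $\theta^q\le e^{-\eta\ell}$ and $\rho^q\le e^{-\ell}$, which hold because $q\ge4V\ell$.

Divide by $B^{2q}$, use $(N/B)^{2q}\le\Psi_t+1$, and sum over $k$. $\square$

**Step III: Summing over the state-action pairs.** Take $\ell=\ln(8D/\delta)>2$. Then $4De^{-\ell}=\delta/2$. Also $e^{-\eta\ell}\le e^{-2\eta}\le1-\eta$, because $e^{-z}\le1-z/2$ on $[0,1]$. Every pair is updated, so summing (5) gives
$$\mathbb E\Psi_{t+1}\le(1-\eta)\,\mathbb E\Psi_t+\frac{\eta\delta}2\,(\mathbb E\Psi_t+1).$$
We have $\Psi_1=0$, since $u_1=\|r_1\|$ and $\nu_1=0$. By induction, $\mathbb E\Psi_t\le\delta$ for all $t$. Markov's inequality now yields
$$\mathbb P\big(\|r_{t+1}\|>h^t\|r_1\|+B\big)\le\mathbb P(\Psi_{t+1}>1)\le\delta .$$
Since $\ell\le3\ln(2D/\delta)$ and $72\sqrt3<125$, this proves Theorem 1. $\square$

## 4 Asynchronous Double Q-learning

We now state the results for a single trajectory and derive them from the same inequality (5).

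### 4.1 Finite-time Analysis

Let $P$ be the transition matrix of the chain $(X_t)$.

**Assumption 1.** *The chain $(X_t)$ is uniformly ergodic, and its stationary distribution $\mu$ satisfies $\mu_{\min}:=\min_i\mu(i)>0$.*

Positivity of $\mu_{\min}$ is implicit in Zhao et al. (2021), whose bounds are infinite without it. Under Assumption 1 the chain is irreducible. We use their two time scales:

- The mixing time $t_{\rm mix}$ is the least $t$ such that, for every $X_1$, the law of $X_t$ is within $1/4$ of $\mu$ in total variation.
- The covering time $L$ is the least $t$ such that, for every $X_1$, the sequence $X_1,\dots,X_t$ contains all pairs with probability at least $1/2$.

**Theorem 2** (Zhao et al., 2021)**.** *Suppose Assumption 1 holds, and let $\delta\in(0,\frac17)$ and $\epsilon\in(0,\frac1{1-\gamma}]$. Put $c_1=72^{-2}$ and $C=300/c_1$. Run asynchronous double Q-learning with*
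$$\alpha=\frac{c_1}{\ln(DT/\delta)}\min\Big\{(1-\gamma)^6\epsilon^2,\frac1{t_{\rm mix}}\Big\}.$$
*Then $\|Q^A_T-Q^*\|\le\epsilon$ with probability at least $1-\delta$, provided that*
$$T\ge C\left(\frac1{\mu_{\min}\epsilon^2(1-\gamma)^7}+\frac{t_{\rm mix}}{\mu_{\min}(1-\gamma)}\right)\ln\frac{DT}\delta\,\ln\frac4{\epsilon(1-\gamma)} .$$

**Corollary 2.** *The same conclusion holds with $\alpha=\frac{c_1}{\ln(DT/\delta)}\min\{(1-\gamma)^6\epsilon^2,1\}$, provided that*
$$T\ge\frac{2CL}{\epsilon^2(1-\gamma)^7}\,\ln\frac{DT}\delta\,\ln\frac4{\epsilon(1-\gamma)} .$$

**Comparison with existing results:** The learning rates and time complexities are those of Zhao et al. (2021), who state the confidence as $1-7\delta$. The factor $\ln(DT/\delta)$ is suppressed by the $\tilde\Omega$ notation in their statements and appears explicitly at the end of their Appendix F.

### 4.2 Proof of Theorem 2

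Only one term of $\Psi_t$ now changes at each step. We use hitting times to spread the decrease of that term over the steps between visits.

**Step I: Introducing the hitting times.** Let $H_j(i)$ be the expected number of transitions needed to reach $j$ from $i$, with $H_j(j)=0$. It is finite by irreducibility. Put
$$m=\frac1{\mu_{\min}},\qquad \tau=1+\max_{i,j}H_j(i).$$
The following standard facts are proved in Appendix B.

**Lemma 3.** *We have $PH_j(i)=H_j(i)-1$ for $i\ne j$, and $PH_j(j)=\frac1{\mu(j)}-1$. Moreover,*
$$D\le m\le\tau\le2\min\{m\,t_{\rm mix},\,L\}.$$

In Steps II and III we prove the following bound, which holds for every learning rate.

**Proposition 1.** *Let $\alpha,\delta\in(0,1)$, $\ell=\ln(60\tau/\delta)$ and $t_0=20V\big(\frac{12m}\alpha+\ell\tau\big)$. For every $t\ge0$, with probability at least $1-\delta$,*
$$\|r_{t+1}\|\le\max\big\{2e^{-t/t_0}\|r_1\|,\ 72V^3\sqrt{\alpha\ell}\big\}.\tag{7}$$

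We may assume $\alpha\ell\le1$, since otherwise (7) follows from $\|r_{t+1}\|\le2V$. Define $q,B,Z_t,\Psi_t$ as in (4) with this $\ell$. Note that $\ell>4$ and $2^{-2q}\le e^{-\ell}$.

**Step II: Bounding the drift of the weighted sum.** Define
$$\Phi_t=\sum_j\big(K+H_j(X_t)\big)Z_t(j),\qquad K=\frac{6m}{\eta\ell}.$$
Condition on the history at time $t$, and write $i=X_t$ and $z=Z_t(i)$.

For $j\neq i$, the term $Z_t(j)$ does not change, and by Lemma 3 its weight falls by $1$ in expectation. These pairs together contribute exactly $-(\Psi_t-z)$ to $\mathbb E_t\Phi_{t+1}-\Phi_t$.

For the visited pair, the new weight and $Z_{t+1}(i)$ both depend on the next state. A crude pathwise bound handles this dependence. Considering the cases $x_+\ge2qd$ and $x_+<2qd$ shows that
$$(x_++d)^{2q}\le e\,x_+^{2q}+\big((2q+1)d\big)^{2q}.$$
Here $(2q+1)d\le9V\ell\cdot4\alpha V^2\le B/2$, because $\alpha\ell\le1$. Each coordinate moves by at most $d$, so
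$$Z_{t+1}(i)\le3z+4e^{-\ell}.\tag{8}$$

We apply (5) to the constant part $K$ of the weight, using $e^{-\eta\ell}\le1-\eta\ell/2$. We apply (8) to the part $H_i(X_{t+1})$, which is nonnegative and has conditional mean at most $m-1$. Since $H_i(X_t)=0$, the pair $i$ contributes at most
$$-3mz+\frac{24m}\ell e^{-\ell}(\Psi_t+1)+(m-1)(3z+4e^{-\ell})\ \le\ -z+10me^{-\ell}(\Psi_t+1).$$
Adding the two contributions and using $10me^{-\ell}\le\frac12$, we obtain
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac12\Psi_t+10me^{-\ell}.\tag{9}$$

**Step III: Deriving the error bound.** Let $W=K+\tau$, so that $K\Psi_t\le\Phi_t\le W\Psi_t$. Then (9) gives $\mathbb E\Phi_{t+1}\le(1-\frac1{2W})\mathbb E\Phi_t+10me^{-\ell}$. Iterating,
$$\mathbb E\Psi_{t+1}\le\frac WK\Big(e^{-t/(2W)}\Psi_1+20me^{-\ell}\Big)\le2\tau\left(\frac{e^{-t/t_0}\|r_1\|}B\right)^{2q}+40\tau e^{-\ell}.$$
The second inequality uses three facts:

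- $W/K\le2\tau/m$, because $K\ge m$ and $\tau\ge m$.
- $\Psi_1\le m(\|r_1\|/B)^{2q}$, because $\nu_1=0$ and $D\le m$.
- $4qW\le20V\ell\,(K+\tau)=t_0$.

Let $v$ denote the right side of (7). By Markov's inequality,
$$\mathbb P(\|r_{t+1}\|>v)\le(B/v)^{2q}\,\mathbb E\Psi_{t+1}\le2\tau\,2^{-2q}+40\tau e^{-\ell}\le42\tau e^{-\ell}\le\delta .$$
This proves Proposition 1.

**Step IV: Substituting the learning rates.** Write $\Lambda=\ln(DT/\delta)>1$ and $J=\ln(4V/\epsilon)>1$. Both learning rates satisfy $\alpha\Lambda\le c_1\epsilon^2/V^6<1$. It suffices to check that
$$T\ge60\tau\qquad\text{and}\qquad T-1\ge t_0J.\tag{10}$$
Indeed, take $t=T-1$ in (7). The first condition gives $\ell\le\Lambda$, so the second term of the maximum is at most $\epsilon$. The second condition makes the first term at most $4Ve^{-J}=\epsilon$.

In Theorem 2, the hypothesis implies $T\ge300VmJ/\alpha$. Lemma 3 and the choice of $\alpha$ give $\Lambda\tau\le2m\Lambda t_{\rm mix}\le2m/\alpha$. Hence $T\ge60\tau$, so $\ell\le\Lambda$ and $t_0\le280Vm/\alpha$. Thus (10) holds.

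In Corollary 2, the hypothesis reads $T\ge600VLJ/\alpha$. Lemma 3 gives $m\le\tau\le2L$. Hence $T\ge60\tau$, so $\ell\le\Lambda\le1/\alpha$ and $t_0\le520VL/\alpha$. Thus (10) holds again. This proves Theorem 2 and Corollary 2. $\square$

## 5 Discussion and Conclusion

We have obtained the synchronous and asynchronous guarantees of Zhao et al. (2021) from the one-step inequality (5). The coin needs no separate analysis: it halves the mean step size, and its fluctuation is part of the bounded noise in (6). As a by-product, Proposition 1 gives an asynchronous bound for every $\alpha\in(0,1)$ whose noise term does not grow with time. Its proof uses only irreducibility, so it also covers periodic chains.

We have not improved the factor $(1-\gamma)^{-7}$. In this proof, two of the seven powers come from the weight $2V$ on the difference of the tables, which enlarges the increment bound $d$ by a factor of order $V$. A better rate would require a finer description of how that difference affects the learning error, or the use of variances in place of the bound $d$.

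# Supplementary Materials

## A Proof of Lemma 1

**Increments:** Only one table changes at $i$, and it changes by at most $2\alpha V$. Also $0\le u_t-u_{t+1}=\eta u_t/V\le\alpha$. So the first two coordinates move by at most $2\alpha V+\alpha\le d$, and the last two by at most $2V\cdot2\alpha V=d$.

**Conditional means:** Averaging (2) over the coin and the sample, and using (1), gives
$$\begin{aligned}
\mathbb E_tr_{t+1}(i)&=(1-\eta)r_t(i)+\eta\gamma\,\mathbb E_t\big[Q^B_t(s',a^*)-\max_aQ^*(s',a)\big],\\
\mathbb E_t\nu_{t+1}(i)&=(1-\eta)\nu_t(i)+\eta\gamma\,\mathbb E_t\big[Q^A_t(s',b^*)-Q^B_t(s',a^*)\big].
\end{aligned}$$

The first bracket equals $\max_aQ^A_t(s',a)-\max_aQ^*(s',a)+\nu_t(s',a^*)$. Its absolute value is therefore at most $\|r_t\|+\|\nu_t\|$. In both sampling models $u_{t+1}=(1-\eta)u_t+\eta\gamma u_t$. Hence, for $k=1,2$,
$$\mathbb E_tx^k_{t+1}(i)-(1-\eta)x^k_t(i)\le\eta\gamma\big(\|r_t\|-u_t+\|\nu_t\|\big)\le\eta\Big(\gamma+\frac1{2V}\Big)M_t=\eta\tilde\gamma M_t .$$

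Since $a^*$ and $b^*$ are greedy, the second bracket satisfies
$$-\nu_t(s',b^*)\le Q^A_t(s',b^*)-Q^B_t(s',a^*)\le-\nu_t(s',a^*).$$
Its absolute value is therefore at most $\|\nu_t\|$. Hence, for $k=3,4$,
$$\mathbb E_tx^k_{t+1}(i)-(1-\eta)x^k_t(i)\le\eta\gamma\cdot2V\|\nu_t\|\le\eta\tilde\gamma M_t .\qquad\square$$

## B Proof of Lemma 3

**The identities:** Conditioning on the first transition shows that $H_j-PH_j$ equals $1$ at every $i\ne j$. By stationarity this function has $\mu$-mean zero, which determines its value at $j$. Thus
$$H_j(i)-PH_j(i)=1-\frac{\mathbb 1\{i=j\}}{\mu(j)}.\tag{11}$$
This gives both identities, the second of which is Kac's formula. It follows that $1/\mu(j)=1+PH_j(j)\le\tau$, so $m\le\tau$. Also $D\le m$, because $\mu$ sums to one.

**Mixing time:** Let $n=t_{\rm mix}-1$. Applying $I+P+\dots+P^{n-1}$ to (11) gives
$$H_j(i)=P^nH_j(i)+n-\frac1{\mu(j)}\sum_{l=0}^{n-1}P^l(i,j).$$
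Subtract the same equation at $i=j$. Any two rows of $P^n$ are within $1/2$ in total variation, and $0\le H_j\le\|H_j\|$. Therefore
$$H_j(i)\le P^nH_j(i)-P^nH_j(j)+nm\le\tfrac12\|H_j\|+nm .$$
So $\|H_j\|\le2nm$, and $\tau\le2m\,t_{\rm mix}$.

**Covering time:** From any start, the chain reaches $j$ within $L-1$ transitions with probability at least $1/2$. The Markov property gives $\|H_j\|\le L-1+\frac12\|H_j\|$, and hence $\tau\le2L$. $\square$
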